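# Quantile Partial Effects in Nonseparable Panel Data Models: The Minimax Rate for All $N$ and $T$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panels in which every individual has its own unknown conditional quantile function, so that the incidental parameters are functions of $d$ regressors. Suppose the distributions have smoothness $s$ in the regressors and $r$ in the outcome. For every $N$ and $T$, the minimax risk for the average quantile partial effect at a point is of order $n_*^{-(s-1)/(2s+d)}$, where $n_*=\min\{NT,(TL^{1+d/s})^r\}$ and $L=\min\{1+\log N,T\}$. The rate of a homogeneous sample of size $NT$ is therefore attainable if and only if $N\lesssim T^{r-1}(\log T)^{r(1+d/s)}$. The power of $T$ does not depend on $d$, and a Lipschitz conditional density already permits $N\asymp T$. We construct an estimator that attains the minimax rate and, when undersmoothed, has a centered normal limit at interior and boundary points. Estimators confined to the usual kernel window need polynomially longer panels, even under additive separability. We also obtain the exact order of the identified set for fixed $T$, and the pooled rate for dynamic panels.

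**Keywords:** Panel data, quantile regressions, nonseparable models, incidental parameters, minimax rates.

**JEL codes:** C14, C21, C23.

## 1 Introduction

Consider the panel data model
$$Y_{it}=Q(X_{it},\alpha_i,\epsilon_{it}),\qquad i=1,\dots,N,\quad t=1,\dots,T.\tag{1}$$
Here $X_{it}\in\mathbb R^d$, the individual effect $\alpha_i$ is unobserved, $\epsilon_{it}$ is uniform on $(0,1)$ given $(X_{it},\alpha_i)$, and $Q$ is strictly increasing in its last argument. The *quantile partial effect* (QPE) of individual $i$ is $\nabla_xQ(x,\alpha_i,\tau)$. We estimate its cross-sectional average at a point.

Chen (2019) starts from (1), but develops estimators only under the additive restriction
$$Q(x,a,\tau)=q_\tau(x)+\lambda_\tau(a),\tag{2}$$
which gives everyone the same QPE. That paper's local linear quantile regression (LLQR) estimator is shown to be asymptotically normal when $N\ll T^{2/(d+4)}$. Its smoothed version (LLSQR) is analyzed when $N\asymp Th^d$, where $h$ is the bandwidth. Both conditions reflect the fact that each incidental parameter is fitted from about $Th^d$ observations, and both exclude $N\asymp T$.

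This leaves two questions. Can (2) be dropped? And must the curse of dimensionality compound the incidental-parameter problem? Dropping (2) seems to make the second difficulty worse, since a whole function must then be learned for each individual.

We answer both questions by finding the minimax rate in model (1). Let $s>1$ be the smoothness in $x$, and $r>1$ the smoothness of the conditional distribution function in $y$. Put
$$L=\min\{1+\log N,\,T\},\qquad n_*=\min\big\{NT,\ (TL^{1+d/s})^r\big\}.\tag{3}$$
Theorem 1 shows that the minimax risk is of order $n_*^{-(s-1)/(2s+d)}$, with no restriction on $N$ and $T$ and no logarithmic gap. This is the classical rate of Stone (1980) and Chaudhuri (1991) at sample size $n_*$. In particular, unrestricted heterogeneity costs nothing in rate exactly when
$$N=O\big(T^{r-1}(\log T)^{r(1+d/s)}\big).\tag{4}$$
The dimension enters (4) only through the logarithm. The condition can hold while $Th^d\to0$, so that most individuals have no observation in the kernel window.

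Theorem 2 gives feasible normal inference. Theorem 3 shows that $Th^d$ is a real barrier for all estimators that use only the outcomes in the kernel window, including LLQR, LLSQR and their jackknife corrections. Our estimator passes this barrier by combining windows of many sizes. Theorem 4 allows serial dependence and a lagged outcome.

**Other Related Literature**

Linear quantile models with additive effects are studied by Kato, Galvao and Montes-Rojas (2012), Galvao and Kato (2016) and Galvao, Gu and Volgushev (2020). Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) reach $N=o(T^3)$ by jackknife correction under additional smoothness. These are sufficient conditions for scalar incidental parameters. Volgushev, Chao and Cheng (2019) analyze averages of quantile regressions over subsamples from one common distribution.

For nonseparable panels, Chernozhukov et al. (2013, 2015) study quantiles in which the individual effect is integrated out, and Chernozhukov et al. (2026) estimate average effects. Arellano and Bonhomme (2016) identify quantiles given $\alpha_i$ in short panels under completeness conditions. Rosen (2012) studies set identification under quantile restrictions. We know of no earlier work giving the rate in Theorem 1 or the threshold (4).

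Several of our tools have known origins. Writing a quantile as the integral of a smoothed indicator follows Dette and Volgushev (2008). Unbiased estimation of a Fourier approximation, and lower bounds from moment-matching priors, go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). Poisson products for estimating exponentials appear in Beskos et al. (2006). Kerkyacharian and Picard (1996) and Robins et al. (2008) discard interactions between fine resolutions, which we do at all orders through a generating function. Powers of the nuisance rate govern smooth functional estimation (Koltchinskii and Li, 2023). The quantity $\min\{\log N,T\}$ arises for populations of binomial parameters (Vinayak et al., 2019; Lee and Kennedy, 2026).

**Structure of the Paper**

Section 2 describes the model and gives examples. Section 3 constructs the estimator, Section 4 states the results, and Section 5 concludes. The proofs are in the appendix.

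## 2 The Model and Some Examples

Fix $\tau\in(0,1)$ and condition on the individual effects, whose dimension is unrestricted. Let $P_i$ be the law of $(X_{it},Y_{it})$. All conditions concern a cube $\mathcal X=[0,1]^d$ that contains the point of interest $x_0$. The regressors may also take values outside $\mathcal X$, and $x_0$ may lie on the boundary of their support.

On $\mathcal X$, let $p_i$ be the density of $X_{it}$. Let $F_i(y|x)$ and $f_i(y|x)$ be the conditional distribution function and density of $Y_{it}$, and put $q_i(x)=Q(x,\alpha_i,\tau)$. The target is
$$\bar\beta=\frac1N\sum_{i=1}^N\nabla q_i(x_0).$$
The $p_i$ may differ across individuals, so the regressors may be correlated with the effects.

*Example 1.* Under (2), $\bar\beta=\nabla q_\tau(x_0)$, which is the parameter in Chen (2019).

*Example 2.* Let $Y_{it}=\beta X_{it}+\alpha_i+\alpha_iX_{it}+(1+X_{it}^2)^{1/2}u_{it}$, with $u_{it}$ independent of $(X_{it},\alpha_i)$. Chen (2019) gives this type of model as an example that (2) excludes. The QPE varies with $\alpha_i$.

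*Example 3.* Let $Y_{it}=Q(Y_{i,t-1},\alpha_i,\epsilon_{it})$. Then $\bar\beta$ is the average of individual-specific versions of the nonlinear persistence measure of Arellano, Blundell and Bonhomme (2017).

## 3 The Estimator

Define
$$G_i(x,y)=p_i(x)\{F_i(y|x)-\tau\},\qquad a_i(x)=p_i(x)f_i(q_i(x)|x).$$
The function $G_i$ is linear in $P_i$. As a function of $y$ it vanishes at $q_i(x)$, where its slope is $a_i(x)$. We estimate this root by a Newton step, and then estimate the error of linearization almost without bias.

The construction uses the constants $s,r,M$ of Section 4. Dropping a period and reflecting coordinates if necessary, assume that $T$ is even and $x_0\in[0,1/2]^d$. Fix the following objects, where $\mathsf p$ ranges over the polynomials of degree less than $s$:

- a bounded kernel $K$ supported on $[0,1/4]^d$ with $\int K\mathsf p=\mathsf p(0)$, and write $K_h=h^{-d}K(\cdot/h)$;
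- points $v_1,\dots,v_J\in[0,1/4]^d$ and vectors $w_j\in\mathbb R^d$ with $\sum_jw_j\mathsf p(v_j)=\nabla\mathsf p(0)$;
- an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$, supported on $[-1,1]$ and equal to one on $[-1/2,1/2]$.

Put
$$\rho=\frac s{2s+d},\qquad\gamma=\min\{r-1,1\},\qquad\kappa=\frac{\gamma}{4(2s+d)}.$$
For a small constant $\delta\in(0,1]$, chosen in Lemma 5, set
$$N_0=\min\{N,e^{T/11}\},\quad L_0=1+\delta\log N_0,\quad b=(L_0/T)^{1/(2s+d)},\quad\omega=L_0b^{-s},\quad\ell=T^{-\rho(1-\kappa/2)}.$$
Let $m$ be the smallest integer with $2^m\ge(N_0T^{2\kappa})^{1/(2s+d)}$.

Fix an individual and a point $x\in[0,3/4]^d$, and suppress $i$. Split the periods into halves $\mathcal T_1$ and $\mathcal T_2$. With $\psi_t(y)=\mathbf 1\{Y_t\le y\}-\tau$, let
$$\hat G_{\mathcal T,h}(y)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}K_h(X_t-x)\psi_t(y).$$

**Step 1 (Pilot).** Let $\tilde G=\hat G_{\mathcal T_1,h_0}$ with $h_0=T^{-1/(2s+d)}$. Let $\tilde q$ be the smallest $y\in[-M-1,M+1]$ with $\tilde G(y)\ge0$, or $M+1$ if there is none. Let $\tilde a$ be the projection of $T^{\rho/2}\{\tilde G(\tilde q+T^{-\rho/2})-\tilde G(\tilde q)\}$ on $[M^{-2},M^2]$. Let $\tilde p$ be the projection of $\tilde G(\infty)-\tilde G(-\infty)$ on $[M^{-1},M]$.

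**Step 2 (Newton step).** For a bandwidth $h\le1$, compute $\tilde q-\hat G_{\mathcal T_2,h}(\tilde q)/\tilde a$.

**Step 3 (Correction).** For $z\in\mathbb C$ and $\iota=\sqrt{-1}$, define
$$W_z=K_b+\sum_{j=1}^mz^j\big(K_{b/2^j}-K_{b/2^{j-1}}\big),\qquad\Pi_k(\xi,y,z)=\prod_t\Big\{1+\frac{4\iota\xi}TW_z(X_t-x)\psi_t(y)\Big\},$$
where the product runs over the first $k$ periods of $\mathcal T_2$. With $I=[\tilde q-\ell,\tilde q+\ell]$, put
$$U_k(z)=\frac1{2\pi}\int_I\int_{-\omega}^{\omega}\chi(\xi/\omega)\,\frac{e^{\iota\xi\tilde a(y-\tilde q)}\Pi_k(\xi,\tilde q,z)-\Pi_k(\xi,y,z)}{\iota\xi}\,d\xi\,dy.\tag{5}$$
The numerator vanishes at $\xi=0$, and $U_k$ is a polynomial in $z$ with real coefficients. Let $\Sigma_mU$ denote the sum of the Taylor coefficients of $U$ of degrees $0,\dots,m$. The correction is
$$\hat C=\sum_{k=0}^{T/2}e^{-T/4}\frac{(T/4)^k}{k!}\,\Sigma_mU_k.$$

Add $\hat C$ to the result of Step 2. Repeat with the halves interchanged, and call the average of the two results $\hat q_i(x)$. Our estimator is
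$$\hat\beta=\frac1{Nh}\sum_{i=1}^N\sum_{j=1}^Jw_j\,\hat q_i(x_0+hv_j).\tag{6}$$

The idea of Step 3 is as follows. When $k$ is Poisson, the mean of $U_k(1)$ is close to the linearization error, but its variance is far too large. The variance is controlled for $|z|<2^{-d/2}$, and the mean is controlled on the larger disc $|z|<2^s$. Truncating the Taylor series extrapolates from the small disc to $z=1$. The bias then falls nearly like $2^{-ms}$ and the standard deviation grows nearly like $2^{md/2}$, as for a linear kernel estimator.

## 4 Asymptotic Results

Let $\|g\|_{C^\sigma}$ be the usual Hölder norm. It bounds the derivatives of $g$ up to order $k$, the largest integer strictly below $\sigma$, and the $(\sigma-k)$-Hölder constants of the derivatives of order $k$.

### 4.1 The Minimax Rate

Fix $s>1$, $r>1$ and $M\ge1$. The assumptions are:

- **(A1)** The pairs $(X_{it},Y_{it})$ are independent over $i$ and $t$, with law $P_i$.
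- **(A2)** On $\mathcal X$, $p_i\ge1/M$ and $\|p_i\|_{C^s}\le M$.
- **(A3)** On $\mathcal X$, $\|q_i\|_{C^s}\le M$ and $\|F_i(y|\cdot)\|_{C^s}\le M$ for every $y$.
- **(A4)** For $x\in\mathcal X$, $\|F_i(\cdot|x)\|_{C^r}\le M$, and $f_i(y|x)\ge1/M$ whenever $|y-q_i(x)|\le1/M$.

Let $\mathcal P$ be the class of laws satisfying (A2) to (A4).

**Remark 1.1:** Nothing links the laws of different individuals, and no moments of $Y_{it}$ are required. A Lipschitz conditional density corresponds to $r=2$. Example 2 is covered for all $s$ and $r$ if the effects are bounded, the errors are normal or Student, and (A2) holds. Our assumptions and those of Chen (2019) are not nested. We drop (2), but we bound the $q_i$ and require $p_i$ and $F_i$ to be as smooth in $x$ as $q_i$.

**Theorem 1.** *Suppose that (A1) holds and $M\ge M_0(d,s,r,\tau)$. There are positive constants $c,C$, depending only on $(d,s,r,\tau,M)$, such that for all $N,T\ge1$ and all $x_0\in\mathcal X$,*
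$$c\,n_*^{-\frac{s-1}{2s+d}}\le\inf_{\check\beta}\ \sup_{P_1,\dots,P_N\in\mathcal P}\mathbb E\|\check\beta-\bar\beta\|\le C\,n_*^{-\frac{s-1}{2s+d}}.$$
*The infimum is over all estimators. For $T$ above a constant, the upper bound is attained by (6) with $h=n_*^{-1/(2s+d)}$.*

To describe identification, let individuals be drawn from a distribution $\mu$ on $\mathcal P$. A panel of length $T$ reveals at most $\int P^{\otimes T}d\mu(P)$. Let $\mathcal D_T$ be the supremum of the distance between the population average QPEs of two distributions $\mu$ for which this law is the same.

**Corollary 1.** *Under the conditions of Theorem 1:*

*(i) As $T\to\infty$, the pooled rate $(NT)^{-(s-1)/(2s+d)}$ is attainable uniformly over $\mathcal P$ if and only if (4) holds.*

*(ii) $\mathcal D_T\asymp T^{-r(s-1)/s}$. In particular, no fixed $T$ gives point identification throughout the class.*

**Remark 1.2:** The quantiles $q_i(x_0)$ can be located simultaneously to within about $(L/T)^\rho$. Averaging over individuals sharpens this resolution by a factor $L$. Features of $F_i$ on a finer scale in $y$ cannot be recovered, and they can move the quantile by the $r$th power of that scale. This is the source of the second term in $n_*$.

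**Remark 1.3:** At the threshold (4), $Th^d$ equals $T^{1-rd/(2s+d)}$ up to logarithms. It tends to zero when $(r-1)d>2s$.

**Remark 1.4:** The theorem also covers QPEs by type of individual. Let $\varphi$ be smooth and compactly supported, and take $A>\sup|\varphi|$. Transforming the outcome by $y\mapsto Ay+\int_{-\infty}^y\varphi$ preserves the assumptions, with a larger $M$. It changes the target to
$$A\bar\beta+N^{-1}\textstyle\sum_i\varphi(q_i(x_0))\nabla q_i(x_0).$$
The last average is thus estimable at the same rate. If $Q(x_0,a,\tau)$ is strictly increasing in a scalar $a$, this gives smooth averages of the QPE over any fixed range of $a$.

### 4.2 Asymptotic Distribution of the Estimator

Define
$$\mathcal K(v)=\sum_jw_jK(v-v_j),\qquad\Omega=\int\mathcal K\mathcal K',\qquad\sigma_N=\frac1N\sum_{i=1}^N\frac{p_i(x_0)}{a_i(x_0)^2}.$$
The matrix $\Omega$ is positive definite, because $\int\mathcal K(v)v'dv$ is the identity. Let $\hat\sigma=N^{-1}\sum_i\tilde p_i/\tilde a_i^2$, with the pilots computed at $x_0$.

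**Theorem 2.** *Suppose that (A1) to (A4) hold, $T\to\infty$, $NTh^d\to\infty$ and $NTh^d/n_*^{2\rho}\to0$. Then, for interior and boundary points $x_0$, $\hat\sigma-\sigma_N\to0$ in probability and*
$$\sqrt{NTh^{d+2}/\hat\sigma}\,\big(\hat\beta-\bar\beta\big)\overset d\to\mathcal N\big(0,\tau(1-\tau)\Omega\big).$$

**Remark 2.1:** Under (4), the bandwidth conditions reduce to $NTh^d\to\infty$ and $NTh^{2s+d}\to0$. These are the usual conditions for an undersmoothed estimator in a homogeneous sample of size $NT$. There is no incidental-parameter bias, even at the boundary.

**Remark 2.2:** If $p_i(x_0)$ and $f_i(q_i(x_0)|x_0)$ do not vary with $i$, the variance agrees with that in Chen (2019, Remark 1.5) up to the kernel constant.

### 4.3 The Limits of Local Estimators

Call an estimator *$h$-local* if it uses $Y_{it}$ only when $\|X_{it}-x_0\|_\infty\le h$. With $h$ a multiple of the bandwidth, this covers LLQR, LLSQR, their split-panel jackknife versions, and averages of individual local polynomial fits.

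**Theorem 3.** *Under the conditions of Theorem 1, every $h$-local estimator has maximal risk at least*
$$c\,\{L(Th^d+L)\}^{-r(s-1)/(2s)}.$$
*This holds even if the maximum is restricted to panels satisfying (2) at the quantile $\tau$.*

**Remark 3.1:** Let $NT\to\infty$ and take the usual bandwidth $h\asymp(NT)^{-1/(2s+d)}$. The pooled rate then requires $\{L(Th^d+L)\}^r\gtrsim NTh^d\asymp(NT)^{2\rho}$. This forces $Th^d\ge L$ eventually, and hence $N\lesssim(Th^d)^{r-1}L^r$. Up to logarithms, this is
$$N\lesssim T^{2s(r-1)/(2s+rd)}.$$
For $s=3$ and $r=2$, such estimators stop at $T^{3/(3+d)}$ up to logarithms, whereas (6) goes past $N\asymp T$ in every dimension.

### 4.4 Dynamic Panels

We now replace (A1) by a condition that allows Example 3.

- **(B1)** Individuals are independent. Each process $(X_{it},Y_{it})_t$ is strictly stationary, with marginal law in $\mathcal P$ and $\beta$-mixing coefficients at most $Me^{-k/M}$ at lag $k$. For $k\ge1$, $(X_{i1},X_{i,1+k})$ has a density on $\mathcal X^2$ bounded by $M$.

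Let $k_T=\lceil M(r+1)\log T\rceil$, and let $T'$ be the largest even integer not exceeding $T/k_T$. Carry out Steps 1 and 3 on the first and second halves of the periods $k_T,2k_T,\dots,T'k_T$, with $T'$ in place of $T$. In Step 2 use all periods $t>3T/4$. Do not interchange the halves. Call the resulting version of (6) $\hat\beta^{\rm dyn}$.

**Theorem 4.** *Suppose that (B1) holds, $T\to\infty$, $N=O(T^{r-1}(\log T)^{rd/s})$ and $h=(NT)^{-1/(2s+d)}$. Then*
$$\hat\beta^{\rm dyn}-\bar\beta=O_P\big((NT)^{-(s-1)/(2s+d)}\big).$$

**Remark 4.1:** The growth condition is within a factor $(\log T)^r$ of (4), and it includes $N\asymp T$ when $r\ge2$.

## 5 Conclusion

Additive separability is not needed to estimate average quantile partial effects at the pooled nonparametric rate. The cost of function-valued incidental parameters is summarized by the effective sample size (3). The required panel length is governed by smoothness in the outcome, and the number of regressors affects only a logarithm. The stronger dependence on dimension in earlier conditions cannot be avoided by estimators confined to one kernel window.

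The results concern rates and limit laws. The tuning constants depend on $(s,r,M)$ and were chosen to simplify the proofs. We have not studied data-driven tuning or finite-sample performance.

## Appendix A: Proofs of the Main Results

Constants $c,C$ depend only on $(d,s,r,\tau,M)$ and the fixed objects of Section 3. They do not depend on $\delta$ until it is chosen in Lemma 5. We write $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

### A.1 Proof of Theorem 1: The Upper Bound

If $T$ is bounded, so is $n_*$, and the estimator zero attains the bound. Assume therefore that $T$ exceeds a large constant. Fix $i$, $x\in[0,3/4]^d$ and an ordering of the halves. Write $q=q_i(x)$, $a=a_i(x)$ and $G(y)=G_i(x,y)$. Let $\mathbb E_1$ denote expectation given the observations in $\mathcal T_1$.

Since $1\le L_0\le T$, $\kappa\le\rho\gamma/4$ and $T^{-\rho}\le\ell\le T^{-\rho/2}$, the tuning constants satisfy
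$$\omega b^s=\frac{\omega^2}{Tb^d}=L_0,\quad T^\rho\le\omega\le T,\quad\frac1{Tb^d}\le\ell^2,\quad\ell^{\gamma/2}\le T^{-\kappa},\quad\omega\ell(\ell+b^s)\le2L_0T^{-\rho(1-\kappa)}.\tag{A.1}$$
By (A2), (A3) and Taylor's theorem, for $u\le1$,
$$\sup_y\Big|\int K_u(x'-x)G_i(x',y)\,dx'-G(y)\Big|\le Cu^s.\tag{A.2}$$
We also have
$$|\partial_yG_i(x',y')-\partial_yG_i(x,y)|\le C\big(\|x'-x\|^{\gamma/2}+|y'-y|^\gamma\big).\tag{A.3}$$
The bound in $y$ follows from (A4). For the bound in $x$, replace each derivative by a difference quotient with step $u=\|x'-x\|^{1/2}$. This costs $Cu^\gamma$, and the two quotients differ by at most $C\|x'-x\|/u$.

**Lemma 1.** *Let $\ell_0=T^{-\rho(1-\kappa/4)}$ and $\mathcal E=\{\sup_y|\tilde G(y)-G(y)|\le\ell_0\}$. Then $\mathbb P(\mathcal E^c)\le C_AT^{-A}$ for every $A>0$. On $\mathcal E$,*
$$|\tilde q-q|\le M^2\ell_0,\qquad|\tilde a-a|+|\tilde p-p_i(x)|\le CT^{-\kappa}.$$

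*Proof.* Split $K$ into its positive and negative parts. Then $\tilde G$ is a linear combination of the two monotone processes $\frac2T\sum_tK^\pm_{h_0}(X_t-x)\mathbf 1\{Y_t\le y\}$ and their values at $y=\infty$. Their means are continuous and bounded. Choose $O(T)$ points, including $\pm\infty$, between which the means increase by at most $1/T$.

At each point, the summands and the total variance are bounded by $CT^{-2\rho}$. By Bernstein's inequality, a deviation larger than $c\ell_0$ has probability at most $2\exp(-c'T^{\rho\kappa/2})$. Monotonicity extends the bound to all $y$. The bias is $O(T^{-\rho})=o(\ell_0)$ by (A.2). This proves the first claim.

The function $G(y)$ has the sign of $y-q$, and $|G(y)|\ge M^{-2}\min\{|y-q|,1/M\}$. This gives the bound on $\tilde q$. Finally, on $\mathcal E$ we have $|\tilde p-p_i(x)|\le2\ell_0$ and
$$|\tilde a-a|\le2\ell_0T^{\rho/2}+CT^{-\rho\gamma/2}\le CT^{-\kappa}.\qquad\square$$

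Define $H$ by $H(-\infty)=0$ and $H'(v)=(2\pi)^{-1}\int\chi(\xi)e^{\iota\xi v}d\xi$. It is real, bounded and Lipschitz. For real $u,v$,
$$H(\omega u)-H(\omega v)=\frac1{2\pi}\int\chi(\xi/\omega)\frac{e^{\iota\xi u}-e^{\iota\xi v}}{\iota\xi}\,d\xi.\tag{A.4}$$

**Lemma 2.** *Suppose that $g:I\to\mathbb R$ satisfies $\|g\|_{C^r}\le C$ and $g'\ge c$, and has a zero within $\ell/2$ of $\tilde q$. Then*
$$\Big|\int_I\big[H(\omega g(y))-\mathbf 1\{g(y)>0\}\big]dy\Big|\le C\omega^{-r}.$$

*Proof.* The Schwartz function $H'$ has integral one, and its moments of positive order vanish because $\chi=1$ near zero. Hence $E=H-\mathbf 1_{(0,\infty)}$ decays faster than any power. Integration by parts gives $\int v^jE(v)dv=0$ for all $j\ge0$.

The integral in the lemma equals $\int_{g(I)}E(\omega v)(g^{-1})'(v)dv$, and $(g^{-1})'$ has bounded $C^{r-1}$ norm. Expand it at zero, with remainder $O(|v|^{r-1})$. The remainder contributes $O(\omega^{-r})$. The polynomial part would contribute zero if the integral ran over $\mathbb R$. Since $g(I)\supset[-c\ell/2,c\ell/2]$, the omitted tails are $O((\omega\ell)^{-A})$ for every $A$. This suffices because $\omega\ell\ge T^{\rho\kappa/2}\ge\omega^{\rho\kappa/2}$. $\square$

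Extend the observations $Z_t=(X_t,Y_t)$ in $\mathcal T_2$ to an infinite i.i.d. sequence, indexed from one. Let $\nu$ be an independent Poisson variable with mean $n=T/4$. For a bounded complex function $u$, write $Pu=\mathbb Eu(Z_1)$ and
$$V(u)=e^{-nPu}\prod_{t\le\nu}\{1+u(Z_t)\}.$$

**Lemma 3.** *We have $\mathbb EV(u)=1$. If $nP|u|^2\le A$ and $nP|v|^2\le A$, then*
$$\mathbb E|V(u)|^2\le e^A,\qquad\mathbb E|V(u)-V(v)|^2\le e^{2A}\,nP|u-v|^2.$$

*Proof.* The Poisson generating function gives $\mathbb EV(u)=1$ and $\mathbb EV(u)\overline{V(v)}=\exp\{nP(u\bar v)\}$. Expanding the exponentials,
$$\mathbb E|V(u)-V(v)|^2=\sum_{k\ge1}\frac{n^k}{k!}\|u^{\otimes k}-v^{\otimes k}\|^2_{L^2(P^{\otimes k})}\le nP|u-v|^2\sum_{k\ge1}\frac{k^2A^{k-1}}{k!}.$$
The inequality follows by changing one tensor factor at a time. The last sum is $(1+A)e^A\le e^{2A}$. $\square$

Let $\Lambda(y)=G(\tilde q)+\tilde a(y-\tilde q)$, whose root is $y_\Lambda=\tilde q-G(\tilde q)/\tilde a$. Define
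$$G_z(y)=\int W_z(x'-x)G_i(x',y)\,dx',\qquad\Lambda_z(y)=G_z(\tilde q)+\tilde a(y-\tilde q).$$
For fixed $N,T$ and bounded $z$, the integrand of (5) grows at most exponentially in $k$. Fubini's theorem and Lemma 3 therefore give
$$\Psi(z):=\mathbb E_1U_\nu(z)=\frac1{2\pi}\int_I\int\chi(\xi/\omega)\frac{e^{\iota\xi\Lambda_z(y)}-e^{\iota\xi G_z(y)}}{\iota\xi}\,d\xi\,dy.\tag{A.5}$$
This is an entire function of $z$. Put
$$\vartheta=\kappa\rho/r,\qquad\varepsilon=\rho\vartheta/2,\qquad R_+=2^{s-\varepsilon},\qquad R_-=2^{-d/2-\varepsilon}.$$

**Lemma 4.** *There is a constant $C_1$, not depending on $\delta$, such that the following hold with $B=e^{C_1L_0}T^{-\rho(1-\kappa)}$.*

*(a) $|\Psi(z)|\le B$ for $|z|\le R_+$.*

*(b) $(\mathbb E_1|U_\nu(z)|^2)^{1/2}\le B(T^{-\kappa}+\mathbf 1_{\mathcal E^c})$ for $|z|=R_-$.*

*(c) $|\Psi(1)-(q-y_\Lambda)|\le C\omega^{-r}+B2^{-ms}+C\mathbf 1_{\mathcal E^c}$.*

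*Proof.* (a) For $|z|\le R_+$, (A.2) gives
$$\sup_y|G_z(y)-G(y)|\le Cb^s\sum_{j\ge0}R_+^j2^{-js}\le Cb^s.$$
Since $G$ is real, the imaginary parts of $\xi G_z$ and $\xi\Lambda_z$ are bounded by $CL_0$ for $|\xi|\le\omega$. Hence
$$|e^{\iota\xi G_z}|\le e^{CL_0},\qquad|e^{\iota\xi\Lambda_z}-e^{\iota\xi G_z}|\le|\xi|e^{CL_0}|\Lambda_z-G_z|.\tag{A.6}$$
On $I$ we have $|\Lambda_z-G_z|\le C(\ell+b^s)$. Thus $|\Psi(z)|\le Ce^{CL_0}\omega\ell(\ell+b^s)$, and (A.1) gives (a).

(b) For $|z|=R_-$, summing geometric series gives $\int|W_z|\le C$ and $\int|W_z|^2\le Cb^{-d}$. Also $\int W_z=1$, and $W_z$ is supported on $[0,b]^d$. Take
$$u(Z_t)=\iota\xi W_z(X_t-x)\psi_t(y)/n,\qquad v(Z_t)=\iota\xi W_z(X_t-x)\psi_t(\tilde q)/n.$$
By (A.1), $nP|u|^2$ and $nP|v|^2$ are at most $CL_0$. The conditional density is bounded, so for $y\in I$,
$$nP|u-v|^2\le C\xi^2\ell/(Tb^d)\le C\xi^2\ell^3.$$
For $k=\nu$, the numerator in (5) is $e^{\iota\xi\Lambda_z(y)}V(v)-e^{\iota\xi G_z(y)}V(u)$. By (A.6) and Lemma 3, its conditional $L^2$ norm is at most
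$$|\xi|e^{CL_0}\big\{|G_z(y)-\Lambda_z(y)|+\ell^{3/2}\big\}.$$
Since $\int W_z=1$,
$$G_z(y)-\Lambda_z(y)=\int W_z(x'-x)\int_{\tilde q}^y\{\partial_yG_i(x',y')-\tilde a\}\,dy'\,dx'.$$
This is always bounded by $C\ell$. On $\mathcal E$, (A.3) and Lemma 1 improve the bound to
$$C\ell\big(b^{\gamma/2}+\ell^\gamma+T^{-\kappa}\big)\le CL_0\,\ell\,T^{-\kappa}.$$
Also $\ell^{3/2}\le\ell T^{-\kappa}$. Minkowski's inequality in (5) gives the bound $e^{CL_0}\omega\ell^2(T^{-\kappa}+\mathbf 1_{\mathcal E^c})$, and (A.1) gives (b).

(c) At $z=1$ the sum telescopes, so that $W_z=K_{b/2^m}$. By (A.4),
$$\Psi(1)=\int_I\{H(\omega\Lambda_z(y))-H(\omega G_z(y))\}\,dy\,\Big|_{z=1}.$$
Both this and $q-y_\Lambda$ are bounded by a constant, which settles the claim on $\mathcal E^c$.

By (A.2), replacing $\Lambda_z$ and $G_z$ by $\Lambda$ and $G$ changes the integral by at most $C\ell\omega b^s2^{-ms}\le B2^{-ms}$. On $\mathcal E$, both $\Lambda$ and $G$ have slope at least $M^{-2}$ on $I$, and their roots lie within $C\ell_0\le\ell/2$ of $\tilde q$. Apply Lemma 2 to each, and note that
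$$\int_I\big[\mathbf 1\{\Lambda>0\}-\mathbf 1\{G>0\}\big]dy=q-y_\Lambda.\qquad\square$$

Let $\Delta_i=\hat C-(q-y_\Lambda)$ be the error of the correction for individual $i$.

**Lemma 5.** *With $\delta=\min\{1,\varepsilon/C_1\}$,*
$$\Big\|\frac1N\sum_i\Delta_i\Big\|_2\le C\big\{(NT)^{-\rho(1-\vartheta)}T^{-r\vartheta}+\omega^{-r}\big\}\le Cn_*^{-\rho}.$$

*Proof.* **Step 1 (Extrapolation).** Put $D=BR_+^{-m}$. Cauchy's estimate on $|z|=R_+$ and Lemma 4(a) give
$$|\Sigma_m\Psi-\Psi(1)|\le CD.$$
By the choice of $m$, $(R_+/R_-)^m=2^{m(s+d/2)}\le CN_0^{1/2}T^\kappa$. Cauchy's formula on $|z|=R_-$ shows that $\mathbb E_1\Sigma_mU_\nu=\Sigma_m\Psi$. With Minkowski's inequality and Lemma 4(b), it also gives
$$(\mathbb E_1|\Sigma_mU_\nu|^2)^{1/2}\le CBR_-^{-m}(T^{-\kappa}+\mathbf 1_{\mathcal E^c})\le CN_0^{1/2}D(1+T^\kappa\mathbf 1_{\mathcal E^c}).\tag{A.7}$$

**Step 2 (Removing the Poisson variable).** The statistic $\hat C$ is the conditional mean of $\mathbf 1\{\nu\le T/2\}\Sigma_mU_\nu$ given the data. It therefore also satisfies the bound (A.7). Moreover,
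$$\mathbb P(\nu>T/2)\le2^{-T/2}\,\mathbb E2^\nu=2^{-T/2}e^{T/4}\le e^{-T/11}\le1/N_0.$$
The Cauchy–Schwarz inequality yields $|\mathbb E_1\hat C-\Sigma_m\Psi|\le CD(1+T^\kappa\mathbf 1_{\mathcal E^c})$.

Combine this with Step 1 and Lemma 4(c). Since $\omega\le T$ and $\mathbb P(\mathcal E^c)$ is smaller than any power of $T$,
$$\|\mathbb E_1\Delta_i\|_2\le C(D+\omega^{-r}),\qquad\|\Delta_i-\mathbb E_1\Delta_i\|_2\le CN_0^{1/2}D.$$
The variables $\Delta_i-\mathbb E_1\Delta_i$ are centered and independent over $i$, and $N_0\le N$. Hence $\|N^{-1}\sum_i\Delta_i\|_2\le C(D+\omega^{-r})$.

**Step 3 (The size of $D$).** The choice of $\delta$ gives $e^{C_1L_0}\le CN_0^\varepsilon$. Therefore
$$D\le CN_0^\varepsilon\,T^{-\rho(1-\kappa)}(N_0T^{2\kappa})^{-\rho+\varepsilon}\le C(N_0T)^{-\rho+2\varepsilon}T^{-\kappa\rho}=C(N_0T)^{-\rho(1-\vartheta)}T^{-r\vartheta}.$$
If $N_0<N$, the right side is exponentially small in $T$, and so is $O(\omega^{-r})$. This proves the first inequality.

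For the second, the geometric mean $(NT)^{-\rho(1-\vartheta)}T^{-r\vartheta}$ is at most $\max\{(NT)^{-\rho},\omega^{-r}\}$. Finally, $L_0\asymp L$ implies $\omega\asymp(TL^{1+d/s})^\rho$. $\square$

**Lemma 6.** *Let $x_j=x_0+hv_j$ and*
$$\mathcal Z=-\frac1{NTh}\sum_{i,t}\sum_j\frac{w_jK_h(X_{it}-x_j)}{a_i(x_j)}\big[\mathbf 1\{Y_{it}\le q_i(X_{it})\}-\tau\big].$$
*Then*
$$\|\hat\beta-\bar\beta-\mathcal Z\|_2\le C\Big\{h^{s-1}+\frac{n_*^{-\rho}}h+\Big(\frac{h+T^{-\kappa}}{NTh^{d+2}}\Big)^{1/2}\Big\}.$$

*Proof.* For one ordering of the halves, the error in estimating $q_i(x)$ is exactly
$$-\frac{\hat G_{\mathcal T_2,h}(\tilde q)-G(\tilde q)}{\tilde a}+\Delta_i.\tag{A.8}$$
Compare the first term with the centered variable $-\frac2{Ta}\sum_{t\in\mathcal T_2}K_h(X_t-x)\psi_t(q_i(X_t))$. By (A.2), the difference has conditional mean $O(h^s)$. Its conditional variance is at most
$$\frac C{Th^d}\big(|\tilde q-q|+h+|\tilde a-a|^2\big),$$
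whose expectation is at most $C(h+T^{-\kappa})/(Th^d)$ by Lemma 1.

Average over the independent individuals and apply Lemma 5. Then average the two orderings, and combine the points $x_j$ with weights $w_j/h$. By (A3), $h^{-1}\sum_jw_jq_i(x_j)=\nabla q_i(x_0)+O(h^{s-1})$. $\square$

**Proof of the upper bound.** The summands of $\mathcal Z$ are centered and independent over $(i,t)$, so $\|\mathcal Z\|_2\le C(NTh^{d+2})^{-1/2}$. For $h=n_*^{-1/(2s+d)}$ we have $n_*^{-\rho}=h^s$ and $NTh^d\ge h^{-2s}$. Lemma 6 gives $\|\hat\beta-\bar\beta\|_2\le Ch^{s-1}$. $\square$

### A.2 Proof of Theorem 1: The Lower Bound

We use the two-point inequality. Suppose that the first coordinate of $\bar\beta$ equals $+\eta$ under one prior and $-\eta$ under another. If the two laws of the data are within total variation distance $1/2$, then every estimator has maximal risk at least $\eta/2$.

Let $X$ be uniform on $\mathcal X$ and put $c_0=\min\{\tau,1-\tau\}/8$. Fix a distribution function $F_*$ with bounded derivatives of all orders and with $F_*(y)=\tau+c_0y$ on $[-4,4]$. For $v\in\mathbb R^d$, let $\zeta(v)$ be the product of $\chi$ over the coordinates of $v$, and let $\phi(v)$ be $\zeta(2v)$ times the first coordinate of $v$. Then $\zeta=1$ on $[-1/2,1/2]^d$, which contains the support of $\phi$. Also $\phi(0)=0$ and $\partial_1\phi(0)=1$. Constants in this subsection do not depend on $M$.

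**Step 1 (The term $NT$).** Let $g=(NT)^{-1/(2s+d)}$. For a small constant $c_1$, give every individual the conditional distribution function
$$F_*(y)\mp c_0c_1g^s\chi(y/4)\phi((x-x_0)/g).$$
These laws belong to $\mathcal P$ for large $M$, and their quantile functions are $\pm c_1g^s\phi((x-x_0)/g)$. The Kullback–Leibler divergence between the two panels is at most $Cc_1^2NTg^{2s+d}=Cc_1^2$. Pinsker's inequality gives the lower bound $cg^{s-1}$.

**Step 2 (A family with alternating QPEs).** For a large constant $A$, now set
$$k=\lceil4L\rceil,\qquad b=(L/T)^{1/(2s+d)},\qquad\varpi=Akb^{-s},\qquad g=\varpi^{-r/s}.$$
Then $g\le b\le1$. For $j=0,\dots,k$, let $\theta_j=\pi j/\varpi$, so that $0\le\theta_j\le\pi b^s/A$. Define the law $P^{(j)}$ by
$$F^{(j)}(y|x)=F_*(y)-c_0\chi(y/4)\Big\{\theta_j\zeta\Big(\frac{x-x_0}b\Big)+\varpi^{-r}\phi\Big(\frac{x-x_0}g\Big)\cos(\varpi y)\Big\}.\tag{A.9}$$
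Its derivative in $y$ equals $F_*'$ outside $[-4,4]$, and equals $c_0+O(A^{-1}+A^{1-r})$ inside. For large $A$ it is therefore a density, bounded below by $c_0/2$ on $[-4,4]$. The $C^r$ norm of (A.9) in $y$ is bounded. So is its $C^s$ norm in $x$, because $\theta_j\le Cb^s$ and $\varpi^{-r}=g^s$.

Suppressing arguments, the $\tau$-quantile solves $y=\theta_j\zeta+\varpi^{-r}\phi\cos(\varpi y)$. Wherever $\phi\ne0$ we have $\zeta=1$. Writing $y=\theta_j\zeta+u/\varpi$, the equation becomes
$$u=(-1)^j\varpi^{1-r}\phi\cos u.$$
The inverse of $u\mapsto u/\cos u$ near zero has the form $t\mapsto t\,\Gamma(t)$, with $\Gamma$ smooth and even and $\Gamma(0)=1$. Hence
$$q^{(j)}(x)=\theta_j\zeta\Big(\frac{x-x_0}b\Big)+(-1)^jg^s\,\Phi\Big(\frac{x-x_0}g\Big),\qquad\Phi=\phi\,\Gamma(\varpi^{1-r}\phi).\tag{A.10}$$
The derivatives of $\Phi$ are bounded uniformly in $\varpi$. Thus $P^{(j)}\in\mathcal P$ for $M\ge M_0$, and
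$$\partial_1q^{(j)}(x_0)=(-1)^jg^{s-1}.$$

**Step 3 (Even and odd indices cannot be distinguished).** Let $\mu_+$ put mass $2^{1-k}\binom kj$ on each even $j$, and let $\mu_-$ do the same on each odd $j$. Draw the individuals' indices independently from $\mu_+$, or independently from $\mu_-$. The first coordinate of $\bar\beta$ is then exactly $g^{s-1}$ or $-g^{s-1}$.

Let $m_l^\pm=\sum_j\mu_\pm(j)\theta_j^l\in[0,\theta_k^l]$. Since $\sum_j(-1)^j\binom kjj^l=0$ for $l<k$, we have $m_l^+=m_l^-$ for $l<k$.

Formula (A.9) is affine in $\theta_j$. Hence $dP^{(j)}/dP^{(0)}=1+\theta_jS$, where $S$ does not depend on $j$. Under $P^{(0)}$, $\mathbb E[S|X]=0$ and $\mathbb ES^2\le Cb^d$. Let $\bar P_\pm=\sum_j\mu_\pm(j)(P^{(j)})^{\otimes T}$. Products of the $S(Z_t)$ over distinct sets of periods are orthogonal under $(P^{(0)})^{\otimes T}$. Therefore
$$\Big\|\frac{d(\bar P_+-\bar P_-)}{d(P^{(0)})^{\otimes T}}\Big\|_2^2=\sum_{l=k}^T\binom Tl(m_l^+-m_l^-)^2(\mathbb ES^2)^l\le\sum_{l=k}^T\Big(\frac{eT\theta_k^2\,\mathbb ES^2}l\Big)^l.\tag{A.11}$$
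Now $T\theta_k^2\,\mathbb ES^2\le CTb^{2s+d}/A^2\le Ck/A^2$. For large $A$, (A.11) is thus at most $\sum_{l\ge k}9^{-l}\le4^{-k}$.

If $L=T$, then $k>T$, the sum is empty, and $\bar P_+=\bar P_-$. Otherwise $k\ge4+4\log N$, and the two panels are within total variation distance $N2^{-k}\le1/16$. In both cases the risk is at least
$$g^{s-1}/2\asymp(TL^{1+d/s})^{-r(s-1)/(2s+d)}.$$
Together with Step 1, this proves the lower bound. $\square$

**Proof of Corollary 1.** (i) By Theorem 1, the pooled rate is attainable if and only if $N=O(T^{r-1}L^{r(1+d/s)})$. Since $L\le T$, this condition makes $N$ polynomial in $T$. Then $L=O(\log T)$, and (4) follows. Conversely, under (4), either $N\le T^{r-1}$ or $L\ge c\log T$, and the condition holds in both cases.

(ii) The priors of Step 3 with $L=T$ give the lower bound. For the upper bound, take $N$ so large that $n_*=T^{r(2+d/s)}$. The estimator of Theorem 1 has the same mean under any two observationally equivalent populations. That mean is within $CT^{-r(s-1)/s}$ of each population average. $\square$

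### A.3 Proof of Theorem 2

Since $n_*\le NT$, the bandwidth condition gives $h=o(n_*^{-1/(2s+d)})$. Hence $h\to0$ and $h^s=o(n_*^{-\rho})$. Lemma 6 then shows that $\sqrt{NTh^{d+2}}(\hat\beta-\bar\beta-\mathcal Z)\to0$ in $L^2$.

The vector $\sqrt{NTh^{d+2}}\,\mathcal Z$ is a sum of independent centered terms, each bounded by $C(NTh^d)^{-1/2}\to0$. Its covariance matrix is
$$\frac{\tau(1-\tau)}N\sum_i\int\mathcal K_i(v)\mathcal K_i(v)'\,p_i(x_0+hv)\,dv,\qquad\mathcal K_i(v)=\sum_j\frac{w_jK(v-v_j)}{a_i(x_j)}.$$
By (A2), (A3) and (A.3), the $p_i$ and $a_i$ are equicontinuous. The covariance is therefore $\tau(1-\tau)\sigma_N\Omega+o(1)$, and $\sigma_N$ is bounded away from zero and infinity. Lemma 1 gives $\mathbb E|\hat\sigma-\sigma_N|\le CT^{-\kappa}$. The Lindeberg central limit theorem and Slutsky's lemma complete the proof. $\square$

### A.4 Proof of Theorem 3

Repeat Steps 2 and 3 of Section A.2 with $\zeta((x-x_0)/b)$ replaced by $1$, and with
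$$\varpi=A\{k(Th^d+k)\}^{1/2},\qquad g=\varpi^{-r/s}.$$
Then $\theta_k\le\pi/A$, and the laws again belong to $\mathcal P$. By (A.10), the quantile functions of indices with the same parity differ by constants. Thus (2) holds under each prior.

Delete $Y_{it}$ whenever $\|X_{it}-x_0\|_\infty>h$. The likelihood ratio of what remains of one observation is $1+\theta_jS_h$, where $S_h=S\,\mathbf 1\{\|X-x_0\|_\infty\le h\}$. We have $\mathbb ES_h=0$ and $\mathbb ES_h^2\le Ch^d$, so
$$T\theta_k^2\,\mathbb ES_h^2\le Ck/A^2.$$
The argument from (A.11) onward applies with $S_h$ in place of $S$. It gives the lower bound $g^{s-1}/2$, which has the stated order. $\square$

### A.5 Proof of Theorem 4

The decomposition (A.8) still holds. It suffices to show that, at each $x_j$, the averages over $i$ of its two terms are $O_P((NT)^{-\rho})$. Recall that the $\beta$-mixing coefficient is the total variation distance between the joint law of past and future and the product of their laws.

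The $\Delta_i$ depend on the data only through the thinned panel. By induction over periods, its law is within total variation distance $NTMe^{-k_T/M}\to0$ of a panel satisfying (A1). With $L'=\min\{1+\log N,T'\}$, Lemma 5 gives
$$\frac1N\sum_i\Delta_i=O_P\Big((NT')^{-\rho}\big\{(NT')^\rho T'^{-r}\big\}^\vartheta+\big(T'L'^{\,1+d/s}\big)^{-r\rho}\Big).$$
The first term is $o((NT)^{-\rho})$, because $\rho<1/2$ and $NT$ is at most $T^r$ times a power of $\log T$. For the second term there are two cases. If $N\le T^{(r-1)/2}$, then $T'^{\,r}\ge NT$ for large $T$. Otherwise $L'\asymp\log T$, and
$$(T'L'^{\,1+d/s})^r\asymp T^r(\log T)^{rd/s}\ge cNT.$$
In both cases the second term is $O((NT)^{-\rho})$.

For the first term of (A.8), the pilots use periods up to $T/2$ and the kernel average uses periods after $3T/4$. We may treat these two blocks as independent, at a total variation cost of at most $NMe^{-T/(4M)}\to0$. Given the pilots, the term has mean $O(h^s)$ by (A.2). The variables $K_h(X_t-x)\psi_t(\tilde q)$ have variance at most $Ch^{-d}$. By the density and mixing conditions in (B1), their covariance at lag $k\ge1$ is bounded by $C\min\{1,h^{-2d}e^{-k/M}\}$. These bounds sum to $O(1+\log(1/h))=O(h^{-d})$.

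The average over the independent individuals is therefore $O_P(h^s+(NTh^d)^{-1/2})=O_P((NT)^{-\rho})$. Combining the points $x_j$ as in Lemma 6 completes the proof. $\square$
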